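# The Price of Monotonic Improvement in Policy Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe policy gradient methods guarantee that no deployed policy is worse than its predecessor. They are slow, and it has not been known whether the methods or the guarantee itself are responsible. We answer this question for smoothing policies. Let $\Delta$ be the largest permitted drop below the best performance reached so far. In normalized units, the minimax number of episodes needed to find an $\epsilon$-stationary policy is
$$\widetilde\Theta\left(\frac1{\epsilon^{3}}+\frac{1}{\epsilon^{2}(\Delta+\epsilon^2)}\right).$$
Monotonic improvement therefore takes $\epsilon^{-4}$ episodes, while unconstrained learning takes $\epsilon^{-3}$. The lower bound applies to every learner, including those that observe whole trajectories and deploy arbitrary history-dependent policies. The upper bound is dimension-free. It is attained by a new algorithm that offsets exploration with a mixture of earlier policies. We also show that, under gradient domination, monotonic improvement raises the cost of finding an $\epsilon$-optimal policy from $\widetilde O(\epsilon^{-2})$ to $\widetilde\Theta(\epsilon^{-3})$.

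**Keywords:** Safe Reinforcement Learning, Policy Gradient, Monotonic Improvement, Sample Complexity, Lower Bounds

## 1 Introduction

When reinforcement learning runs on a physical system or with real users, every policy tried along the way has consequences. A natural safeguard is *Monotonic Improvement* (MI), which requires each deployed policy to perform at least as well as the one before. This requirement motivated conservative policy iteration (Kakade and Langford, 2002) and trust-region methods (Schulman et al., 2015).

Papini, Pirotta and Restelli (2022) introduced *smoothing policies*, a broad family defined by moment bounds on the derivatives of the log-policy, and designed a policy gradient algorithm with rigorous MI guarantees. Since that algorithm needs a great deal of data, they also considered three weaker requirements: staying above a baseline, staying close to the best performance so far, and limiting the degradation of each update. They left open its convergence rate and the general trade-off between safety, efficiency and exploration.

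Analyzing one algorithm cannot settle that trade-off, because a different learner might explore outside the parametric class, or withhold a known improvement and later use it to pay for a risky experiment. We determine the trade-off over all learners, up to logarithmic factors. Table 1 summarizes the results.

| Requirement on the deployed policies | $\epsilon$-stationary policy | $\epsilon$-optimal policy, under gradient domination |
|---|---|---|
| Monotonic improvement | $\widetilde\Theta(\epsilon^{-4})$ | $\widetilde\Theta(\epsilon^{-3})$ |
| Within $\Delta$ of the best so far | $\widetilde\Theta\big(\epsilon^{-3}+\epsilon^{-2}/(\Delta+\epsilon^2)\big)$ | |
| All drops sum to at most $B$ | $\widetilde\Theta\big(\epsilon^{-3}+\epsilon^{-4}/(1+B)\big)$ | |
| Never below the initial policy | $\widetilde\Theta(\epsilon^{-3})$ | |
| None | $\widetilde\Theta(\epsilon^{-3})$ | $\widetilde O(\epsilon^{-2})$ |

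*Table 1. Minimax number of episodes for smoothing policies (Theorems 6, 11 and 12).*

MI thus costs a factor $1/\epsilon$. A tolerance below $\epsilon^2$ saves nothing, a tolerance of $\epsilon$ removes the whole cost, and the baseline requirement is free. To our knowledge, this is the first proof that MI increases the sample complexity of optimizing smoothing policies.

The cost has a simple source. Suppose that learning requires $n$ experiments in sequence, each with an unknown payoff. To finish within $N$ episodes, a learner must give most experiments a probability of order $n/N$. Each such experiment may shift its performance by about $n/N$, in a direction it cannot predict. Performance must then travel a total distance of order $n^2/N$, whereas a bounded monotone sequence travels only a constant distance. We construct smoothing policies that force $n\approx\epsilon^{-2}$.

Section 2 fixes the model. Section 3 develops the tools that Section 4 assembles into an algorithm. Section 5 proves the matching lower bounds, and Section 6 treats global optimality. Sections 7 and 8 discuss earlier work and limitations.

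## 2 Preliminaries

### 2.1 Markov decision processes and smoothing policies

We consider a Markov Decision Process (MDP) with discount factor $\gamma$ and rewards satisfying $|r|\le R$. The performance $J(\pi)$ of a policy is its expected discounted return. For a class $\{\pi_\theta:\theta\in\mathbb R^d\}$ we write $J(\theta)=J(\pi_\theta)$. The densities $\pi_\theta(a|s)$ are positive and twice continuously differentiable in $\theta$. Norms are Euclidean or spectral.

**Definition 1** (Papini et al., 2022). The class is *smoothing* with constant $\xi$ if, for all $s$ and $\theta$,
$$\mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla\log\pi_\theta(a|s)\|^2\le\xi,\qquad \mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla^2\log\pi_\theta(a|s)\|\le\xi .$$

The original definition has a separate constant for each bound. It also bounds the first moment of the score, which here follows from Jensen's inequality.

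By rescaling rewards and parameters, we assume throughout that
$$R=\xi=1-\gamma,\qquad\text{so that } |J|\le1 .$$
To return to the original units, multiply gradient accuracies by $R\sqrt\xi/(1-\gamma)^{3/2}$ and performances by $R/(1-\gamma)$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide absolute constants and powers of $\log(1/(\epsilon\delta))$, where $\delta$ is the failure probability. They hide no dependence on $d$ or $\gamma$.

### 2.2 Learners and safety

A learner knows the policy class, $\gamma$ and an initial parameter $\theta_0$, but not the MDP. In episode $t$ it deploys a policy $b_t$, chosen from the past, and observes the trajectory for as long as it likes. The policy $b_t$ may depend on the history and may toss coins whose outcomes the learner records. In particular, the *mixture* $\sum_i p_i\pi_i$ follows $\pi_i$ for the whole episode with probability $p_i$. Its performance is $\sum_ip_iJ(\pi_i)$.

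After $N$ episodes the learner returns $\widehat\theta$. A learner that finishes early runs $\pi_{\widehat\theta}$ in the remaining episodes. We call $\theta$ *$\epsilon$-stationary* if $\|\nabla J(\theta)\|\le\epsilon$.

Let $v_0=J(\theta_0)$, $v_t=J(b_t)$ and $v_{N+1}=J(\widehat\theta)$. The *drawdown* and the *total degradation* are
$$D=\max_{s\le t}\,(v_s-v_t),\qquad W=\sum_{t=1}^{N+1}(v_{t-1}-v_t)_+ .$$
MI means $D=0$, or equivalently $W=0$. A bound on $D$ is the additive form of the milestone constraint of Papini et al. (2022). The sum of their per-update degradation thresholds bounds $W$.

### 2.3 Gradient estimation

Our algorithms stop each trajectory after an independent number of steps $T$, with $\mathbb P(T=n)=(1-\gamma)\gamma^{n-1}$. The *payoff* $Y=r(s_{T-1},a_{T-1})/(1-\gamma)$ lies in $[-1,1]$ and has mean $J(b)$ under any policy $b$. With sums over $0\le t,t'<T$, define
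$$g_t=\nabla\log\pi_\theta(a_t|s_t),\quad M_t=\frac{\nabla^2\pi_\theta(a_t|s_t)}{\pi_\theta(a_t|s_t)},\quad S=\sum_tg_t,\quad A=\sum_tM_t+\sum_{t\ne t'}g_tg_{t'}^\top .$$
The following facts are standard, and the smoothness constant is that of Yuan et al. (2022). Appendix A.1 checks them under Definition 1 alone.

**Proposition 1.** *Under $\pi_\theta$, the $g_t$ are martingale differences, $\mathbb E_\theta\|S\|^2\le1$ and $\mathbb E_\theta\|A\|\le2$. Moreover,*
$$\nabla J(\theta)=\mathbb E_\theta[YS],\qquad \nabla J(\theta+v)-\nabla J(\theta)=\int_0^1\mathbb E_{\theta+uv}[YA]\,v\,du .$$
*In particular, $\nabla J$ is $2$-Lipschitz.*

By the *robust mean* of a sample we mean its geometric median of means.

**Proposition 2** (Minsker, 2015). *Let $Z_1,Z_2,\dots$ be i.i.d. in $\mathbb R^d$ with $\mathbb E\|Z_1\|^2\le V$, and let $\delta\le1/2$. For an absolute constant $C$, the robust mean of at least $C(1+V/\alpha^2)\log(1/\delta)$ samples is within $\alpha$ of $\mathbb EZ_1$ with probability at least $1-\delta$.*

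## 3 Probing and Hedging

### 3.1 Normalized ascent

**Lemma 3.** *Suppose $\|\widehat g-\nabla J(\theta)\|\le\epsilon/4$. If $\|\widehat g\|\le3\epsilon/4$, then $\theta$ is $\epsilon$-stationary. Otherwise, $\theta'=\theta+\frac\epsilon4\,\widehat g/\|\widehat g\|$ satisfies $J(\theta')\ge J(\theta)+\epsilon^2/16$.*

*Proof.* The first claim is the triangle inequality. For the second, Proposition 1 gives $J(\theta')-J(\theta)\ge\frac\epsilon4(\|\widehat g\|-\frac\epsilon4)-\frac{\epsilon^2}{16}\ge\frac{\epsilon^2}{16}$. ∎

Iterating Lemma 3 reaches an $\epsilon$-stationary point within $32/\epsilon^2$ steps. By Propositions 1 and 2, each $\widehat g$ can be obtained from $\widetilde O(\epsilon^{-2})$ episodes of the current policy. We call this method *on-policy ascent*. With probability $1-\delta$ it satisfies MI and succeeds, using $\widetilde O(\epsilon^{-4})$ episodes.

### 3.2 Probing policies

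Faster methods estimate differences of gradients. Definition 1 does not bound the on-policy variance of $A$, so we sample actions with large $\|M_t\|$ more often.

Given $\theta$ and $\theta+v$, the *probe* draws $\vartheta$ uniformly from the segment between them and follows
$$\widetilde\pi(a|s)\ \propto\ 4\pi_\vartheta(a|s)+\|\nabla^2\pi_\vartheta(a|s)\| .$$
Its statistic is $Z=wYAv$, where $A$ is evaluated at $\vartheta$ and $w=\prod_{t<T}\pi_\vartheta(a_t|s_t)/\widetilde\pi(a_t|s_t)$.

**Lemma 4.** *Under the probe, $\mathbb EZ=\nabla J(\theta+v)-\nabla J(\theta)$ and $\mathbb E\|Z\|^2\le192\|v\|^2$.*

*Proof.* The mean follows from Proposition 1 by a change of measure. For the second moment, it suffices to bound $\mathbb E_\vartheta[w\|A\|^2]$ for each $\vartheta$.

Since $M_t=g_tg_t^\top+\nabla^2\log\pi_\vartheta(a_t|s_t)$, we have $\mathbb E_\vartheta[\|M_t\|\mid s_t]\le2\xi$. The normalizer of $\widetilde\pi$ is thus at most $4+2\xi$, and
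$$w\le\frac{(1+\xi/2)^T}{1+\frac14\sum_t\|M_t\|}.$$
Write $A=\sum_tM_t+O+O^\top$ with $O=\sum_tg_t(\sum_{t'<t}g_{t'})^\top$. Then
$$w\|A\|^2\le 8(1+\xi/2)^T\Big(\|O\|^2+\sum_t\|M_t\|\Big).$$
The summands of $O$ are martingale differences, so in Frobenius norm $\mathbb E_\vartheta[\|O\|_F^2\mid T]\le\xi^2T^2/2$. Using $\gamma=1-\xi$ and $(1-\xi)(1+\xi/2)\le1-\xi/2$,
$$\mathbb E_\vartheta[w\|A\|^2]\le12\xi\sum_{n\ge1}(1-\xi/2)^{n-1}\Big(\frac{\xi^2n^2}2+2\xi n\Big)\le12(8+8).\qquad∎$$

### 3.3 Hedged sampling

Running a probe changes performance by an unknown amount. We cancel most of this change with two other policies. As the estimates of the three performances improve, the cancellation becomes more precise and the probe can be run more often.

> **Procedure Hedge**$(\pi^-,e,\pi^+;\,n,\omega,\iota)$
>
> Set $\widehat J_-=\widehat J_e=\widehat J_+=0$. For phases $i=0,1,\dots$:
>
> 1. Choose $\lambda_i\in[0,1]$ to minimize $|\widehat J_e-\lambda\widehat J_--(1-\lambda)\widehat J_+|$.
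> 2. Set $\beta_i=\min\{1/4,\,2^{i-2}\omega\}$ and $n_i=\lceil8\iota4^i\rceil$.
> 3. For $\lceil2n_i/\beta_i\rceil$ episodes, deploy
> $$\beta_ie+\beta_i\big(\lambda_i\pi^++(1-\lambda_i)\pi^-\big)+(\tfrac12-\beta_i)(\pi^++\pi^-).$$
> 4. Replace each estimate by the mean payoff of the first $n_i$ episodes of this phase that followed the corresponding policy.
> 5. If $n_i\ge n$, return the first $n$ episodes of this phase that followed $e$.

Here and below, the learner halts and returns its current iterate if it has too few episodes of a required kind.

**Lemma 5.** *Let $\iota\ge1$. Hedge has at most $2+\log n$ phases and uses $O\big(\iota(n+\sqrt n/\omega)\big)$ episodes. Suppose $J(\pi^-)\le J(e)\le J(\pi^+)$. Then, except with probability $9(2+\log n)e^{-\iota}$, it returns $n$ trajectories of $e$, and every deployed policy has performance within $\omega$ of $\frac12(J(\pi^-)+J(\pi^+))$.*

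*Proof.* In the last phase, $4^i=O(n)$. Phase $i$ has $O(\iota4^i+\iota2^i/\omega)$ episodes, and summing gives the first claim.

We may draw, in advance, an i.i.d. list of trajectories for each phase and each of the three policies. The output is then the first $n$ entries of a fixed list. Each policy has weight at least $\beta_i$ in phase $i$. By Chernoff's bound, it is followed fewer than $n_i$ times with probability at most $e^{-n_i/4}\le e^{-\iota}$. By Hoeffding's inequality, the mean of its first $n_i$ payoffs has error above $2^{-i-1}$ with probability at most $2e^{-\iota}$. Outside these events, every estimate used in phase $i$ has error at most $2^{-i}$. This also holds for $i=0$.

Let $f(\lambda)=J(e)-\lambda J(\pi^-)-(1-\lambda)J(\pi^+)$. By hypothesis, $f$ has a zero in $[0,1]$. Its estimate is uniformly within $2\cdot2^{-i}$ of it, so $|f(\lambda_i)|\le4\cdot2^{-i}$. The performance of the deployed mixture differs from the midpoint by exactly $\beta_if(\lambda_i)$, which is at most $\omega$ in absolute value. ∎

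Simply running $e$ with probability of order $\omega$ would take about $n/\omega$ episodes. Reducing this to $n+\sqrt n/\omega$ is what makes our upper bound tight.

## 4 Algorithm

Hedged Policy Gradient (HPG) combines these tools. It keeps its performance near the midpoint between the initial policy and the current iterate, which leaves room to hedge in both directions.

Let $\Lambda=\log(1/(\epsilon\delta))$, $j_*=\lceil\log_2(1/\epsilon)\rceil$ and $l_k=\gcd(k,2^{j_*})$. For large absolute constants $C$ and $C'$, set
$$X_k=\lceil C\Lambda^3l_k^2\rceil,\qquad \iota=C\Lambda,\qquad \omega=\frac{\Delta}{C'\Lambda},\qquad p_k=\frac{k\epsilon^2}{64}.$$

> **Algorithm 1: Hedged Policy Gradient**
>
> For $k=0,1,\dots,k_{\max}=\lfloor32/\epsilon^2\rfloor$:
>
> 1. If $l_k=2^{j_*}$, let $e_k=\pi_{\theta_k}$, with statistic $YS$. Otherwise, let $e_k$ be the probe from $\theta_{k-l_k}$ to $\theta_k$, with statistic $Z$.
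> 2. If $k=0$, run $e_0$ for $X_0$ episodes. Otherwise, call Hedge with
> $$\pi^-=\pi_{\theta_0},\quad\pi^+=\pi_{\theta_k},\quad e=p_ke_k+\tfrac{1-p_k}2(\pi^-+\pi^+),\quad n=\lceil2X_k/p_k\rceil,$$
> and keep the first $X_k$ returned episodes that followed $e_k$.
> 3. Let $\widehat g_k$ be the robust mean of their statistics. If $l_k<2^{j_*}$, add $\widehat g_{k-l_k}$ to it.
> 4. If $\|\widehat g_k\|\le3\epsilon/4$ or $k=k_{\max}$, return $\theta_k$. Otherwise, set $\theta_{k+1}=\theta_k+\frac\epsilon4\,\widehat g_k/\|\widehat g_k\|$.

Define
$$N^\star(\epsilon,\Delta)=\frac1{\epsilon^3}+\frac1{\epsilon^2(\Delta+\epsilon^2)} .$$

**Theorem 6.** *Let $\epsilon\le1$, $\delta\le1/4$ and $\Delta\in[0,2]$. Run on-policy ascent if $\Delta<\epsilon^2$, and HPG otherwise. For every MDP and every smoothing class, this takes $\widetilde O(N^\star(\epsilon,\Delta))$ episodes. With probability at least $1-\delta$,*
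$$\|\nabla J(\widehat\theta)\|\le\epsilon,\qquad D\le\Delta,\qquad W\le\Delta/\epsilon^2,\qquad v_t\ge v_0\ \text{ for all }t .$$

*Proof.* Section 3.1 covers $\Delta<\epsilon^2$, so consider HPG.

*Accuracy.* We argue by induction on $k$, with hypothesis $J(\theta_k)-J(\theta_0)\ge k\epsilon^2/16$. Let $c_k=\frac12(J(\theta_0)+J(\theta_k))$. In step 2,
$$|J(e)-c_k|\le2p_k\le\tfrac12\big(J(\theta_k)-J(\theta_0)\big),$$
so Lemma 5 applies. At least $X_k$ of the $n$ trajectories follow $e_k$, except with probability $e^{-X_k/4}$.

Since $\|\theta_k-\theta_{k-l_k}\|\le l_k\epsilon/4$, the probe statistic has second moment $O(l_k^2\epsilon^2)$ by Lemma 4. The same bound holds for $YS$ when $l_k=2^{j_*}\ge1/\epsilon$. By Proposition 2, each robust mean has error at most $\epsilon/(4(j_*+1))$ with high probability. For large $C$, all failure probabilities over all iterations sum to at most $\delta$.

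Whenever $l_k<2^{j_*}$, we have $l_{k-l_k}\ge2l_k$. Hence $\widehat g_k$ is a telescoping sum of at most $j_*+1$ robust means, and its error is at most $\epsilon/4$. Lemma 3 completes the induction. Because $|J|\le1$, it also shows that the gradient test is passed by iteration $k_{\max}$.

*Safety.* In iteration $k$, performance is within $\omega$ of $c_k$, and $v_0=c_0\le c_1\le\dots\le J(\widehat\theta)$. Thus $D\le2\omega$. The deployed policy changes $O(\Lambda/\epsilon^2)$ times, each time losing at most $2\omega$. For large $C'$, this gives $D\le\Delta$ and $W\le\Delta/\epsilon^2$. Finally, $\pi^-$, $e$ and $\pi^+$ all have performance at least $v_0$, and so do their mixtures.

*Cost.* The indices with $l_k=2^j$ are multiples of $2^j$. Summing over $j\le j_*$ gives, for every $k'\ge1$,
$$\sum_{k=1}^{k'}l_k^2\le\frac{4k'}\epsilon,\qquad\sum_{k=1}^{k'}\frac{l_k^2}k\le\frac{4(1+\log k')}\epsilon,\qquad\sum_{k=1}^{k'}\frac{l_k}{\sqrt k}\le2(j_*+1)\sqrt{k'} .\tag{1}$$
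Iteration $0$ takes $\widetilde O(\epsilon^{-2})$ episodes. By Lemma 5, iteration $k\ge1$ takes
$$\widetilde O\left(\frac{l_k^2}{k\epsilon^2}+\frac{l_k}{\sqrt k\,\epsilon\Delta}\right).$$
By (1), the total is $\widetilde O(\epsilon^{-3}+\epsilon^{-2}/\Delta)$. ∎

## 5 Lower Bounds

We build problems in which secrets must be discovered one after another. Fix a large integer $L$, and let
$$n=2^L,\qquad m=20L,\qquad s_j=2^{-j},\qquad U_j=3(L-j+1)s_j .$$
*Stage* $c\in\{1,\dots,n\}$ has a secret $(w_c,\zeta_c)$. The *key* $w_c$ is uniform in the unit ball of $\mathbb R^m$, and $\zeta_c$ is a uniform sign. All of these are independent. The keys force sequential progress, and the signs make that progress risky. Terms $o(1)$ vanish as $L\to\infty$, uniformly in everything else.

### 5.1 A counter with hidden keys

We use three functions $G_c,B_c,H_c:\mathbb R^m\to[0,1]$. Each is a fixed smooth nonincreasing function of the distance $r$ to $w_c$, and is constant near $r=0$.

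- The *gate* $G_c$ equals $1$ for $r\le1/8$ and $0$ for $r\ge1/4$.
- The *bump* $B_c$ has slope at most $-1/4$ on $[1/8,1/4]$ and vanishes for $r\ge1/2$.
- The *hint* $H_c$ has slope at most $-1/4$ on $[1/8,3]$ and vanishes for $r\ge4$.

Let $x=(x_0,\dots,x_L)$, where $x_j=(z_j,o_j)$ consists of two *registers* in $\mathbb R^m$, said to be of level $j$. Fix an *orientation* $\eta\in\{\pm1\}$. Consider the binary tree of dyadic subintervals of $(0,n]$. For the leaf $I=(c-1,c]$, set
$$F_I=s_L\big(1+\eta\zeta_c+H_c(o_L)\big).$$
For a node $I$ of depth $j<L$, with midpoint $c$, right endpoint $c'$, and left and right children $I^-,I^+$, set
$$\begin{aligned}F_I=s_jB_c(z_j)&+(1-G_c(z_j))\big[F_{I^-}+s_jG_c(o_{j+1})H_c(z_j)\big]\\&+G_c(z_j)\big[F_{I^+}+s_jG_{c'}(o_{j+1})H_{c'}(o_j)+U_{j+1}+s_j\big].\end{aligned}\tag{2}$$
Informally, solving the left child puts $w_c$ in $o_{j+1}$. This guides $z_j$ to $w_c$, which opens the right child. Solving the right child then passes $w_{c'}$ up to $o_j$.

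Let $F$ be the function at the root, and let
$$\widetilde F=F-\tfrac1{32}\textstyle\sum_js_j\|x_j\|^2 .$$
The *weight* $p_I$ of a node is the product of the factors $1-G$ or $G$ that lead to it in (2). Unrolling the recursion gives $F=\sum_{j=0}^Lf_j$. Here $f_j$ is the sum of $p_IF_I$ over nodes of depth $j$, with $F_{I^\pm}$ replaced by zero.

Call $x$ *terminal* if all its registers have norm at most $2$ and $\|z_j-w_{n-2^{L-j-1}}\|\le1/8$ for all $j<L$. The second condition says that every gate on the rightmost branch is open. The next lemma is proved in Appendix A.2.

**Lemma 7.** *For all secrets and both orientations:*

1. *$0\le F\le3L+3$. The function $f_j$ depends only on levels up to $j+1$. It is $O(L^3s_j)$, as are its first two derivatives.*
2. *If $x$ is terminal, then $\widetilde F(x)\ge3L-2$. If $\|z_0-w_{n/2}\|>1/2$, then $F(x)\le3L/2+1$.*
3. *If $x$ is not terminal, there are a register $y$, of some level $j$, and a unit direction $e$ in that register with $\partial_e\widetilde F(x)\ge s_j/8$. Moreover, either all registers have norm at most $2$, or $e=-y/\|y\|$.*

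### 5.2 The hard problems

There are two versions of the construction, with different length scales. The *rare* version has $\ell_j=2^{-j/2}$ and yields the price of safety. The *faint* version has $\ell_j=1$ and yields the unconstrained bound.

**A bounded landscape.** A bounded objective also has approximate minima, and possibly saddles. These must be hard to find as well, so we repeat the counter periodically.

Let $d=4m(L+1)$. Tile $\mathbb R^d$ by half-open cubes of side $20$ centered at the points $\lambda\in(20\mathbb Z)^d$. In the cube of $\lambda$, coordinate $i$ has *type* $(-1)^{\lambda_i/20}$. Give the cube orientation $\eta=1$ if at least $d/2$ coordinates have type $1$, and $\eta=-1$ otherwise. The first $d/2$ coordinates of type $\eta$ are *active*. For a point $a=\lambda+u$ of the cube, split the active coordinates of $u$ into blocks $u^{(0)},\dots,u^{(L)}\in\mathbb R^{2m}$, and set $x_j(a)=u^{(j)}/\ell_j$.

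Let $\chi(u)=\prod_i\chi_0(u_i)$, where $\chi_0:\mathbb R\to[0,1]$ is smooth, equals $1$ on $[-7,7]$ and vanishes outside $[-9,9]$. Let $\varphi$ be the even, $40$-periodic function with $\varphi(0)=0$ and
$$\varphi'(t)=-\min\{1,(\operatorname{dist}(t,20\mathbb Z)-3)_+\}\quad\text{for }t\in[0,20].$$
Define
$$\Phi(a)=K\sum_i\varphi(a_i)+\eta\,\chi(u)\,\widetilde F(x(a)).$$
We call the first term the *base*. For $j\ge1$ let $\Phi_j=\eta\chi f_j(x(\cdot))$, and let $\Phi_0=\Phi-\sum_{j\ge1}\Phi_j$. These functions are continuously differentiable.

Since $s_j\le\ell_j^2$, Lemma 7 shows that $\sum_j(\sup|\Phi_j|+\sup\|\nabla\Phi_j\|)$, computed without the base, is at most a polynomial $K_0(L)\ge1$. We take $K=2K_0+d$. Finally, for a standard Gaussian vector $Z\in\mathbb R^d$, let
$$\Psi(a)=\sum_j\mathbb E\,\Phi_j(a+\sigma\ell_jZ).$$

**Lemma 8.** *For a suitable $\sigma=L^{-O(1)}$ independent of the secrets, $|\Psi-\Phi|\le1/2$ everywhere. Moreover, if $\|\nabla\Psi(a)\|<s_L/(32\ell_L)$, then $x(a)$ is terminal and $\|u\|_\infty\le3+1/K$.*

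The proof is in Appendix A.3.

**The MDP.** Let $\gamma\ge1/2$ and $h=\lceil1/(2(1-\gamma))\rceil$, so that $\gamma^h\ge1/4$. The actions are *wait* and the pairs $(j,a)\in\{0,\dots,L\}\times\mathbb R^d$. Let $\mu_j=s_j/\sum_is_i$. For a sufficiently large polynomial $P=P(L)\ge L$, set $\rho(\text{wait})=0$ and
$$\rho(j,a)=\frac{\Phi_j(a)}{P\mu_j}\quad\text{(rare version)},\qquad\rho(j,a)=\frac{\Phi(a)}P\quad\text{(faint version)}.$$
Then $|\rho|\le1/2$.

The states are pairs $(t,\varsigma)\in\{0,\dots,h\}\times\{0,\pm1\}$, and the initial state is $(0,0)$. The clock $t$ advances at each step until it reaches $h$. The first action other than *wait* taken before time $h$ is called the *move*. It permanently sets $\varsigma$ to a random sign with mean $\rho(\text{move})$. If there is no such action, the move is *wait*. The states $(h,\varsigma)$ are absorbing with reward $(1-\gamma)\varsigma$, and all other rewards are zero.

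Under any policy $b$, the law of the move does not depend on $\rho$. We write $b[f]$ and $b(\cdot)$ for expectations and probabilities under this law. Then
$$J(b)=\gamma^h\,b[\rho].$$
The episode depends on the secrets only through the sign $\varsigma$.

**The policy class.** Fix $\Gamma\in(0,1]$. Let $Q^2=(L+1)d/\sigma^2$, $\bar\theta=\theta/(Q\sqrt\Gamma)$ and $\theta_0=0$. In every state, $\pi_\theta$ waits with probability $1-\Gamma(1-\gamma)$. Otherwise it draws $j\sim\mu$ and $a\sim\mathcal N(\bar\theta,\sigma^2\ell_j^2I)$.

Both expectations in Definition 1 are at most
$$\Gamma(1-\gamma)\sum_j\frac{\mu_jd}{\sigma^2\ell_j^2Q^2\Gamma}\le1-\gamma,$$
so the class is smoothing. Under $\pi_\theta$, the move differs from *wait* with probability $1-(1-\Gamma(1-\gamma))^h\in[\Gamma/3,\Gamma]$. Hence
$$|J(\theta)|\le\frac\Gamma2,\qquad J(\theta)=\nu\Psi(\bar\theta),\qquad\frac{\Gamma}{12P}\le\nu\le\frac\Gamma P,\tag{3}$$
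where $\nu$ is continuous in $\Gamma$ and independent of the secrets.

### 5.3 Sequential progress

A move $(j,a)$ *touches* stage $c$ if some register of $x(a)$ is within $1/2$ of $w_c$. Let $\mathcal T_c$ be the set of moves that touch some stage $c'\ge c$. The learner *finishes* if its output $\theta$ gives a move $(0,\bar\theta)$ that touches stage $n/2$. This happens whenever $x(\bar\theta)$ is terminal.

Let $\rho^c$ be obtained from $\rho$ by replacing $G_{c'}$ and $B_{c'}$ with zero for all $c'\ge c$. Then $\rho^c=\rho$ outside $\mathcal T_c$.

In (2), every hint is multiplied by a gate of the same stage. Also, the weight of each leaf $c'\ge2$ contains the factor $G_{c'-1}$, from the last right turn on the path to it. Therefore
$$\rho^c=\rho_0^c+\alpha_c\cdot\big(\zeta_c+\eta H_c(o_L)\big),\tag{4}$$
where the functions $\rho^c_0$ and $\alpha_c$ depend only on the secrets of stages before $c$.

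Explicitly, let $p$ be the weight of leaf $c$ after the replacement. Then $\alpha_c=\chi ps_L/P$ in the faint version, and it has the extra factor $\mathbf 1\{j=L\}/\mu_L$ in the rare version. For large $P$ we thus have:

- $|\rho^c|\le1/2$ and $|\rho_0^c|\le1/2$;
- $0\le\alpha_c\le2/P$ in the rare version, and $0\le\alpha_c\le1/n$ in the faint version;
- $\alpha_c=0$ outside $\mathcal T_{c-1}$, for $c\ge2$.

Fix a learner with $N\le n^3$, and include its random seed in the history. Let $\tau=n^{-5}$, and let $b_{N+1}$ be the point mass at the move $(0,\bar\theta)$ given by its output. Define
$$T_c=\min\{t\le N+1:\ b_t(\mathcal T_c)\ge\tau\},$$
with $\min\emptyset=\infty$. These times are nondecreasing in $c$, and finishing implies $T_{n/2}\le N+1$. Probabilities below include the draw of the secrets.

**Lemma 9.** *With probability $1-o(1)$, finishing implies that $T_1\ge2$ and*
$$\sum_{T_{c-1}\le t<T_c}b_t[\alpha_c^2]\ge\tfrac12\qquad\text{for all }2\le c\le n/2 .$$

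*Proof.* Fix $c$ and the earlier secrets. Let $\mathbb P$, $\mathbb P'$ and $\mathbb P^0$ be the joint laws of the remaining secrets and the history when the MDP uses $\rho$, $\rho^c$ and $\rho^c_0$, respectively. Consider the event
$$\mathcal E=\Big\{T_c\le N+1,\ \textstyle\sum_{t<T_c}b_t[\alpha_c^2]<1\Big\}.$$

Under $\mathbb P^0$, the history is independent of $w_c,\dots,w_n$. A fixed move lies in $\mathcal T_c$ with probability at most $(2L+2)n2^{-m}$. By Markov's inequality,
$$\mathbb P^0(\mathcal E)\le(N+1)(2L+2)n2^{-m}/\tau\le n^{-10}.$$

Let $\mathcal L_t$ be the likelihood ratio of $\mathbb P'$ to $\mathbb P^0$ after $t$ episodes. The $\chi^2$ divergence of a sign with mean $r'$ from one with mean $r$ is $(r'-r)^2/(1-r^2)$. By (4), given the secrets and the past, $\mathcal L_t/\mathcal L_{t-1}$ has second moment at most $1+6b_t[\alpha_c^2]$ under $\mathbb P^0$. So
$$\mathcal L_t^2\exp\Big(-6\sum_{s\le t}b_s[\alpha_c^2]\Big)$$
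is a $\mathbb P^0$-supermartingale. Since $b_t$ is chosen before episode $t$, the time $\min\{T_c-1,N\}$ is a stopping time, and $\mathcal E$ is determined at that time. Optional stopping and Cauchy–Schwarz give
$$\mathbb P'(\mathcal E)\le\sqrt{e^6\,\mathbb P^0(\mathcal E)}\le e^3n^{-5}.$$

Finally, couple $\mathbb P$ and $\mathbb P'$ so that the histories agree until a move falls in $\mathcal T_c$. This happens before episode $T_c$ with probability at most $N\tau\le n^{-2}$. Thus
$$\text{the two runs choose the same }b_t\text{ for all }t\le\min\{T_c,N+1\},\text{ except with probability }n^{-2}.\tag{5}$$
It follows that $\mathbb P(\mathcal E)\le n^{-2}+e^3n^{-5}$, and we take a union bound over $c$. The case $c=1$ gives $T_1\ge2$. For $c\ge2$, the episodes before $T_{c-1}$ contribute at most $N\tau\le1/2$ to the sum. ∎

### 5.4 Fast progress forces oscillation

**Lemma 10.** *In the rare version, the probability that the learner finishes with*
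$$\Gamma+2\min\{W,nD\}<\frac{n^2}{6400N}$$
*is at most $5/7+o(1)$.*

*Proof.* Let $q_{c,t}=b_t[\alpha_c]$ and $q_*=n/(16N)$, and note that $q_*\ge18\tau$. Let $S_c$ be the first $t$ with $q_{c,t}\ge q_*$. For $2\le c\le n/2$, call stage $c$ *rushed* if
$$2\le T_{c-1}\le S_c<T_c,\qquad S_c\le N,\qquad\sum_{t<S_c}q_{c,t}\le1 .$$

*Step 1: many stages are rushed.* Suppose that the learner finishes and the conclusion of Lemma 9 holds. The lengths $T_c-T_{c-1}$ sum to at most $N$, so at least $3n/8-1$ of them are at most $8N/n$.

In such a stage the $q_{c,t}$ sum to at least $1/2$, because $\alpha_c\le1$. So one of them is at least $q_*$. Since $q_{c,t}\le\tau$ before $T_{c-1}$, we get $T_{c-1}\le S_c<T_c$. Also,
$$\sum_{t<S_c}q_{c,t}\le N\tau+(8N/n)q_*\le1 .$$
Each such stage is therefore rushed.

*Step 2: a rushed stage shifts performance unless its sign is anticipated.* For a rushed stage, let $t_0=T_{c-1}-1$ and $t_1=S_c$, and define
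$$V_c=(b_{t_1}-b_{t_0})\big[\rho_0^c+\eta\alpha_cH_c(o_L)\big].$$
Both times precede $T_c$, so replacing $\rho$ by $\rho^c$ changes each of $v_{t_0}$ and $v_{t_1}$ by at most $\tau$. By (4),
$$\Big|v_{t_1}-v_{t_0}-\gamma^h\big(V_c+\zeta_c(q_{c,t_1}-q_{c,t_0})\big)\Big|\le2\tau .$$
Call the stage *anticipated* if it is rushed and $\zeta_cV_c<0$. A rushed stage that is not anticipated satisfies
$$|v_{t_1}-v_{t_0}|\ge(q_*-\tau)/4-2\tau\ge q_*/8 .\tag{6}$$

*Step 3: anticipation is barely better than guessing.* Fix all secrets except $\zeta_c$. Let $\mathbb P'_\pm$ be the law of the history under $\rho^c$ with $\zeta_c=\pm1$. Stop the history just before the first episode $t$ for which $t=S_c$, or $\sum_{s\le t}q_{c,s}>1$, or $t=N+1$.

The stopped history determines $b_1,\dots,b_t$. It therefore determines whether the stage is rushed and, if so, the value of $V_c$. Neither computation uses $\zeta_c$. By the chain rule and the $\chi^2$ formula above, the Kullback–Leibler divergence between the two stopped laws is at most
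$$6\,\mathbb E\sum_{s<t}b_s[\alpha_c^2]\le\frac{12}P\,\mathbb E\sum_{s<t}q_{c,s}\le\frac{12}P .$$
By Pinsker's inequality,
$$\tfrac12\mathbb P'_+(\text{rushed},\,V_c<0)+\tfrac12\mathbb P'_-(\text{rushed},\,V_c>0)\le\tfrac12+o(1).$$
By (5), stage $c$ is anticipated with probability at most $1/2+o(1)$ in the true MDP too. Markov's inequality shows that fewer than $0.35n$ stages are anticipated, except with probability $5/7+o(1)$.

*Step 4: adding up the shifts.* Outside the exceptional events, a learner that finishes has at least $3n/8-1-0.35n\ge n/50$ stages satisfying (6). Their intervals $[t_0,t_1]$ have disjoint interiors. Their endpoints split $[0,N+1]$ into at most $n$ intervals.

The increments of $v$ over this partition sum to $v_{N+1}-v_0$, which is at most $\Gamma$ by (3). Their negative parts sum to at most $\min\{W,nD\}$. Hence their absolute values sum to at most $\Gamma+2\min\{W,nD\}$. By (6), the same sum is at least $(n/50)(q_*/8)=n^2/(6400N)$. ∎

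**Theorem 11.** *Let $\gamma\in[1/2,1)$ and $\Delta\in[0,2]$, and let $\epsilon$ be below an absolute constant. There is a smoothing class with $d=O(\log^2(1/\epsilon))$ for which the following holds. Suppose that on every MDP, with probability at least $3/4$, a learner returns an $\epsilon$-stationary point and satisfies at least one of $D\le\Delta$ and $W\le\Delta/\epsilon^2$. Then $N=\widetilde\Omega(N^\star(\epsilon,\Delta))$.*

*Proof.* In either version, take $\Gamma=1$ and the largest $L$ with $s_L/(384PQ\ell_L)>\epsilon$. By (3) and Lemma 8, a learner that returns an $\epsilon$-stationary point finishes. We may assume $N\le n^3$, since otherwise the bounds below hold trivially.

In the rare version, $n=\widetilde\Theta(\epsilon^{-2})$ and $n\le\epsilon^{-2}$. Either safety condition gives $\min\{W,nD\}\le\Delta/\epsilon^2$. Since $3/4>5/7$, Lemma 10 yields
$$N\ge\frac{n^2}{6400(1+2\Delta/\epsilon^2)}=\widetilde\Omega\left(\frac1{\epsilon^2(\Delta+\epsilon^2)}\right).$$

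In the faint version, $n=\widetilde\Theta(\epsilon^{-1})$ and $\alpha_c\le1/n$. By Lemma 9, with positive probability each of $n/2-1$ stages lasts at least $n^2/2$ episodes. Hence $N=\widetilde\Omega(\epsilon^{-3})$.

We use whichever version gives the larger bound. ∎

The condition $D\le2$ always holds, so $\Delta=2$ covers unconstrained learners. Theorems 6 and 11 thus give the whole stationarity column of Table 1. In the original units, the minimax complexities with and without MI are
$$\widetilde\Theta\left(\frac{R^4\xi^2}{(1-\gamma)^6\epsilon^4}\right)\qquad\text{and}\qquad\widetilde\Theta\left(\frac{R^3\xi^{3/2}}{(1-\gamma)^{9/2}\epsilon^3}\right).$$

## 6 Global Optimality

Let $J^*=\sup_\theta J(\theta)$, and call $\theta$ *$\epsilon$-optimal* if $J(\theta)\ge J^*-\epsilon$. Global guarantees for policy gradient commonly rely on weak gradient domination (Yuan et al., 2022). We use the following form, in which the bias is half the target accuracy.

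**Assumption 1.** Every $\theta$ with $J(\theta)\ge J(\theta_0)$ satisfies $J^*-J(\theta)\le\kappa\|\nabla J(\theta)\|+\epsilon/2$.

Some restriction on $\theta$ is needed. A bounded smooth function has arbitrarily small gradients near its infimum, so imposing the inequality on all of $\mathbb R^d$ would make every parameter $\epsilon$-optimal (see also arXiv:2612.38297).

**Theorem 12.** *Let $\gamma\in[1/2,1)$ and $1\le\kappa\le1/\epsilon$, with $\epsilon$ below an absolute constant. Over smoothing problems satisfying Assumption 1, the minimax number of episodes needed to return an $\epsilon$-optimal parameter and satisfy MI, with probability at least $3/4$, is $\widetilde\Theta(\kappa^4\epsilon^{-3})$. Without MI, $\widetilde O(\kappa^3\epsilon^{-2})$ episodes suffice.*

*Proof. Upper bounds.* For $i=1,2,\dots$, continue from the previous output and find a $(2^{-i}/\kappa)$-stationary point. Stop after the first run with $2^{-i}\le\epsilon/2$. The iterates improve, so Assumption 1 applies and the final output is $\epsilon$-optimal.

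Run $i$ starts within $2^{2-i}$ of $J^*$, so by Lemma 3 it can be capped at $64\kappa^22^i$ steps. With on-policy ascent, it costs $\widetilde O(\kappa^48^i)$ episodes and satisfies MI. Without MI, use Algorithm 1 but run each $e_k$ directly for $X_k$ episodes. By the first sum in (1), run $i$ then costs $\widetilde O(\kappa^34^i)$. Summing over $i$ gives both bounds.

*Lower bound.* Use the rare version, with the largest $L$ such that
$$12\cdot128^2\,LPQ^2n\epsilon\le\kappa^2 .$$
Then $L=\Theta(\log(1/\epsilon))$ and $n=\widetilde\Theta(\kappa^2/\epsilon)$. By (3), we can choose $\Gamma\le12P\epsilon/L\le1$ so that $\nu=\epsilon/L$.

In a cube with a coordinate of type $-1$, we have $\Phi\le-6K+K_0\le-2$, whereas $\Phi(0)\ge0$. By Lemma 8, every $\theta$ with $J(\theta)\ge J(\theta_0)$ therefore has $\bar\theta$ in a cube whose coordinates all have type $1$. Such cubes have $\eta=1$. They contain terminal points at which the base is zero, so Lemmas 7 and 8 give
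$$3L-\tfrac52\le\sup\Psi\le3L+\tfrac72,\qquad\Psi(0)\ge-\tfrac12 .$$

We verify Assumption 1 at such a $\theta$. Suppose first that $\|\nabla\Psi(\bar\theta)\|<n^{-1/2}/32$. Then $x(\bar\theta)$ is terminal, $\chi=1$, and the base is at least $-d/(2K)\ge-1/2$. Hence $\Psi(\bar\theta)\ge3L-3$ and $J^*-J(\theta)\le7\nu\le\epsilon/2$. Otherwise, the choice of $L$ gives
$$\kappa\|\nabla J(\theta)\|\ge\frac{\kappa\nu}{32Q\sqrt{n\Gamma}}\ge4L\nu\ge J^*-J(\theta).$$

An $\epsilon$-optimal $\theta$ has $\Phi(\bar\theta)\ge2L-3>3L/2+1$. By part 2 of Lemma 7, a learner that returns it finishes. Lemma 10 with $W=0$ now gives
$$N\ge\min\Big\{n^3,\ \frac{n^2}{6400\Gamma}\Big\}=\widetilde\Omega(\kappa^4\epsilon^{-3}).\qquad∎$$

## 7 Related Works

**Safe improvement.** Kakade and Langford (2002), Pirotta et al. (2013), Schulman et al. (2015) and Papini et al. (2022) give sufficient conditions for an update to improve performance. They do not bound from below the cost of doing so throughout learning. On-policy ascent is a simple variant of the Safe Policy Gradient scheme of Papini et al. (2022), with normalized steps and robust means. Theorem 11 shows that its rate cannot be improved under MI and Definition 1.

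Baseline constraints are studied in conservative bandits and MDPs (Wu et al., 2016; Garcelon et al., 2020). Li et al. (2023) enforce them in every episode by mixing an exploratory policy with a safe one, and step 2 of HPG uses the same idea. Hedge adds two-sided cancellation, which is needed because an accidental gain raises the milestone for all later episodes.

**Sample complexity of policy gradient.** For smoothing policies, Yuan et al. (2022) obtain the rate $\epsilon^{-4}$ for stationarity and $\epsilon^{-3}$ under gradient domination, without safety guarantees. Variance reduction improves these to $\epsilon^{-3}$ (Shen et al., 2019; Xu et al., 2020; Paczolay et al., 2024) and $\epsilon^{-2}$ (Fatkhullin et al., 2023; Cesani et al., 2026). Those analyses assume more than Definition 1, such as a bounded or mean-square Lipschitz score.

Our probe combines the Hessian-aided estimator of Shen et al. (2019) with active importance sampling, for which Papini et al. (2024) proved an $\epsilon^{-4}$ rate. The recursion in HPG follows SPIDER (Fang et al., 2018). Arranging such a recursion on a binary tree appears in Asi et al. (2021).

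**Lower bounds.** Building on Arjevani et al. (2023), Paczolay et al. (2024) prove $\epsilon^{-4}$ and $\epsilon^{-3}$ lower bounds in a black-box model that hides states and actions. Their arXiv version notes that these do not transfer directly to observed trajectories. Cesani et al. (2026) prove an $\epsilon^{-2}$ bound with observed trajectories under gradient domination. Neither work considers safety.

Lemma 9 is a progress argument in the style of Carmon et al. (2020). Our counter is related to the construction of Klee and Minty (1972), and its periodic repetition follows an idea of Hollender and Zampetakis (2023). Zhou et al. (2026) use a different recursive multiscale construction for exact gradient oracles in fixed dimension. The hidden signs and Lemma 10, which turn sequential progress into forced oscillation, are what our safety bound adds to these techniques.

## 8 Conclusion

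We have determined, up to logarithms, how the sample complexity of optimizing smoothing policies depends on the permitted performance oscillation. Monotonic improvement has a polynomial cost that no learner can avoid. For stationarity, a drawdown tolerance of order $\epsilon$ removes this cost, even while performance stays above that of the initial policy.

These are worst-case results over smoothing classes. The class that exhibits the cost is a Gaussian policy with a randomly chosen noise scale, and we do not claim the same separation for linear Gaussian or Softmax policies. Safety refers to the expected performance of the deployed policy, so an individual episode of HPG may follow a poor component of its mixture. The lower bound of Theorem 12 counts the returned policy as deployed. Finally, our logarithmic factors are large, and sampling from a probe may be computationally expensive. An efficient version of HPG that deploys only stationary policies is a natural next step.

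## Appendix A: Omitted Proofs

### A.1 Proof of Proposition 1

Fix a state. We have $\int\|\nabla\pi_\theta\|\,da\le\sqrt\xi$ and $\int\|\nabla^2\pi_\theta\|\,da\le2\xi$ for all $\theta$. Fubini's theorem along segments shows that $\theta\mapsto\int\nabla\pi_\theta\,da$ is Lipschitz and has zero line integral along every segment. It therefore vanishes, so the $g_t$ are martingale differences.

It follows that $\mathbb E\|S\|^2\le\xi\,\mathbb ET=1$. Since $A=SS^\top+\sum_t\nabla^2\log\pi_\theta(a_t|s_t)$, we also get $\mathbb E\|A\|\le2$.

The stopped trajectory has density $p_\theta=\prod_{t<T}\pi_\theta(a_t|s_t)$ with respect to a measure that does not depend on $\theta$. This density satisfies $\nabla p_\theta=p_\theta S$ and $\nabla^2p_\theta=p_\theta A$. By Fubini's theorem, $\theta\mapsto\mathbb E_\theta[YS]$ obeys the stated difference formula and is thus $2$-Lipschitz. Its line integrals are the increments of $J$, so it equals $\nabla J$. ∎

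### A.2 Proof of Lemma 7

*Part 1.* Since $U_j=2U_{j+1}+3s_j$, induction from the leaves gives $0\le F_I\le U_j$ at depth $j$. It also shows that the first bracket in (2) never exceeds the second.

The weights at each depth sum to one. Differentiating $p_I$ in $z_i$ replaces one factor by a derivative of a gate. Summing out the levels from the deepest upward shows that $\sum_I\|\nabla_{z_i}p_I\|$ and $\sum_I\|\nabla_{z_i}\nabla_{z_{i'}}p_I\|$ are $O(1)$ at each depth. The term multiplying $p_I$ in $f_j$ involves only levels $j$ and $j+1$. It is $O(Ls_j)$, as are its first two derivatives. The product rule gives the claim.

*Part 2.* At a terminal point,
$$F\ge\sum_{j<L}(U_{j+1}+s_j)=\sum_{j<L}(U_j-U_{j+1}-2s_j)\ge3L-1,$$
and the quadratic penalty is at most $1/2$. If $\|z_0-w_{n/2}\|>1/2$, the root's gate and bump vanish at $z_0$, so $F\le U_1+1=3L/2+1$.

*Part 3.* By (2) and the ordering of its brackets, $\nabla_{z_j}F$ is a nonnegative combination of the gradients of $B_c$, $G_c$ and $H_c$ at $z_j$. Here $c$ ranges over the midpoints of depth-$j$ nodes of positive weight. Likewise, $o_j$ enters only through gates and hints with nonnegative coefficients. So, for every register $y$, the gradient $\nabla_yF$ is a nonnegative combination of vectors $w_c-y$.

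Suppose that some register $y$ of level $j$ has norm above $2$. Each $w_c-y$ has positive inner product with $e=-y/\|y\|$. The quadratic term contributes $s_j\|y\|/16\ge s_j/8$ in that direction, as required.

Now suppose that all registers have norm at most $2$. The quadratic term has slope at most $s_j/8$ in a register of level $j$, so it suffices to find slope $s_j/4$ for $F$. Every register is within distance $3$ of every key.

Walk down from the root. At a node of depth $j$ with midpoint $c$, turn right if $\|z_j-w_c\|\le1/8$ and left if $\|z_j-w_c\|\ge1/4$. The visited nodes have weight one, and the other nodes at their depths have weight zero. If neither turn applies, all contributions to $\nabla_{z_j}F$ point toward $w_c$, and the bump supplies slope $s_j/4$.

Otherwise the walk reaches a leaf. Let $c_j'$ be the right endpoint of the visited node of depth $j$. All contributions to $\nabla_{o_j}F$ point toward $w_{c_j'}$. Say that level $j$ is *set* if $\|o_j-w_{c_j'}\|\le1/8$. If level $L$ is not set, the leaf's hint supplies the slope. If level $j+1$ is set, there are two cases.

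- The walk turned left at depth $j$. Then the hint on $z_j$ has coefficient $s_j$ and supplies the slope.
- The walk turned right at depth $j$. Then the hint on $o_j$ has coefficient $s_j$, so either it supplies the slope or level $j$ is set.

Moving upward, we find the required direction unless every turn was to the right. In that case $x$ is terminal. ∎

### A.3 Proof of Lemma 8

All gradients $\nabla\Phi_j$ are bounded by a polynomial in $L$. So $|\Psi-\Phi|\le1/2$ when $\sigma$ is a small enough inverse power of $L$.

Let $E=\{\|Z\|\le\sigma^{-1/2}\}$. For $\sigma\le1/(4d)$, Gaussian concentration gives $\mathbb P(E^c)\le e^{-1/(8\sigma)}$. For small $\sigma$, the event $E^c$ therefore contributes $o(2^{-L})$ to $\nabla\Psi$. On $E$, every displacement $\sigma\ell_jZ$ has norm at most $\sqrt\sigma\le1/(2K)$.

It suffices to show that, whenever the conclusion of the lemma fails at $a$, the vector
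$$\mathbb E\Big[\sum_j\nabla\Phi_j(a+\sigma\ell_jZ)\,\Big|\,E\Big]$$
has a component of size at least $s_L/(16\ell_L)$ in some unit direction.

If some $|u_i|\ge6$, then on $E$ the base has derivative $\pm K$ in coordinate $i$, with constant sign. The other terms contribute at most $K_0$, which leaves at least $1$.

We may now assume $\|u\|_\infty<6$. On $E$, all displaced points then lie in the same cube, in the region where $\chi=1$. If an inactive coordinate has $|u_i|>3+1/K$, only the base depends on it. Its derivative has constant sign and size at least $1/2$ on $E$.

At a terminal point, the active coordinates satisfy $|u_i|\le2$. So the only remaining case is that $x(a)$ is not terminal. Take $y$, $j$ and $e$ from part 3 of Lemma 7, and differentiate along $\eta e$ in the coordinates of $a$ that form $y$. Without displacement, $\eta\widetilde F$ has slope at least $s_j/(8\ell_j)$ in this direction. We examine the terms in turn.

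- *The base.* If all registers have norm at most $2$, its derivative is zero on $E$. Otherwise $e=-y/\|y\|$. Active coordinates have type $\eta$, so on $E$ the value of $\eta\varphi'$ at a displaced coordinate is zero or opposite in sign to $u_i$. The contribution is nonnegative.
- *The quadratic term.* Its gradient is affine in $Z$, and $E$ is symmetric. Averaging leaves it unchanged.
- *The terms $f_i$.* Only those with $i\ge j-1$ depend on $y$. The arguments of $f_i$ have level at most $i+1$, so they move by at most $2\sqrt\sigma$. By part 1 of Lemma 7, the slope changes by at most $\ell_j^{-1}\sum_{i\ge j-1}O(L^3s_i\sqrt\sigma)$. For small $\sigma$, this is at most $s_j/(16\ell_j)$.

The remaining slope is at least $s_j/(16\ell_j)\ge s_L/(16\ell_L)$. ∎
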